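\documentclass[11pt,a4paper]{article}
\usepackage[square,numbers]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{mathpazo}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\ba}{\boldsymbol a}
\newcommand{\bb}{\boldsymbol b}
\newcommand{\be}{\boldsymbol e}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\bd}{\boldsymbol\delta}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\bz}{\boldsymbol\beta^0}
\newcommand{\hS}{\widehat\Sigma}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{AdapDISCOM Revisited: Model Selection Consistency and Convergence Rates From One Comparison Inequality}
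\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}
AdapDISCOM is a Lasso-type estimator built from covariance estimates for block-missing multimodal data. Bald\'e et al.\ established its model selection consistency and convergence rates for sub-Gaussian and heavy-tailed distributions. We give a short, self-contained proof of these results. A minimizer over an $l_1$ ball around the true parameter satisfies an inequality in which the only matrix is the population covariance. Three substitutions in this inequality prove model selection consistency, and the first of them also gives the convergence rates. The proof constructs no dual certificate, inverts no random matrix, and verifies neither the irrepresentable condition nor the restricted eigenvalue condition for the estimated covariance. The hypotheses are no stronger than the original ones, and the conclusions hold for every solution.

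\section{Introduction}
When whole modalities are unobserved for some subjects, a linear model can still be fitted by estimating each covariance from the subjects available for it and inserting the estimates into the Lasso objective. This is the principle of DISCOM, due to Yu et al.\ \citep{yu}, and of its extension AdapDISCOM, due to Bald\'e et al.\ \citep{balde}. The main guarantee for AdapDISCOM is that it recovers the signs of the true coefficients \citep[Theorem 3]{balde}. The difficulty is that the irrepresentable condition \citep{zhao} is assumed for the population covariance $\Sigma$, whereas the objective contains an estimate $\hS$ that is close to $\Sigma$ only entrywise.

Two ways of closing this gap are in use. Bald\'e et al.\ \citep{balde}, following Yu et al.\ \citep{yu}, write down a candidate solution using the inverse of the active block of $\hS$. They bound this inverse by a perturbation argument, transfer the irrepresentable condition to $\hS$, and check the Karush--Kuhn--Tucker (KKT) conditions. Datta and Zou \citep{datta} analyze CoCoLasso similarly. Alternatively, Ravikumar et al.\ \citep{ravikumar} and, for quadratic losses, Lin et al.\ \citep{lin} keep the population matrix and carry a remainder through the primal-dual witness construction of Wainwright \citep{wainwright}. They solve a problem restricted to the true support, bound its error, build a dual vector, prove strict dual feasibility, and then return to the full problem. Loh and Wainwright \citep{loh17} extended the witness construction to nonconvex objectives.

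A more direct idea is available when the matrix in the objective is itself a Gram matrix satisfying the irrepresentable condition. Tropp \citep{tropp04} observed for basis pursuit that re-expressing inactive predictors through the active ones lowers the $l_1$ norm, and he treated the penalized problem in \citep{tropp06}. Van de Geer and B\"uhlmann \citep[Lemmas 6.1 and 6.2]{vdgb} exclude false positives by combining the same projection with the KKT equations. These arguments are the closest to ours. Applied to $\hS$, however, they would again require the transfer of the irrepresentable condition.

In this manuscript, we apply the \emph{population} projection to the \emph{empirical} minimizer. This projection maps every $l_1$ ball centered at the true parameter into itself, and on such a ball the whole sampling error is controlled by one number. Our contributions are: (i) a proof of model selection consistency that needs neither matrix perturbation nor a witness; (ii) a derivation of the convergence rates \citep[Theorems 1 and 2]{balde} from the same inequality; and (iii) coverage of indefinite $\hS$ without a separate argument. We also prove the required deviation bounds, so no cited result enters the proofs.

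We first recall the estimator and state the three theorems. We then discuss the origin of the simplification. Complete proofs are in the Appendix.

\section{Method}
For vectors and matrices, $\|\cdot\|_{\max}$ is the largest absolute entry. For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum, so that
\begin{equation}\label{norms}
\|A\bu\|_{\max}\le\|A\|_\infty\|\bu\|_{\max},\qquad \|A\T\bu\|_1\le\|A\|_\infty\|\bu\|_1 .
\end{equation}
The coordinate vectors are written $\be_j$.

\subsection{The AdapDISCOM estimator}
Let $(\bx_i,y_i)$, $1\le i\le n$, be independent copies of a centered pair $(\bx,y)\in\mathbb R^p\times\mathbb R$, with $p\ge2$. Suppose that $y=\bx\T\bz+\varepsilon$, where $\varepsilon$ is uncorrelated with $\bx$. Then $\Sigma=(\sigma_{jt})=\E[\bx\bx\T]$ and $C=(c_j)=\E[\bx y]$ satisfy $C=\Sigma\bz$. As in \citep{balde}, $\sigma_{jj}=1$. Let $J$ be the support of $\bz$, let $s=|J|\ge1$, and let $\beta^0_{\min}$ and $\beta^0_{\max}$ be the smallest and largest $|\beta_j^0|$ over $J$.

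The predictors are divided into a fixed number $K$ of modalities, which are missing completely at random. We condition on the missingness pattern. Let $S_{jt}$ be the set of subjects with predictors $j$ and $t$ both observed, and put
\[
n_{jt}=|S_{jt}|,\qquad S_j=S_{jj},\qquad n_j=n_{jj},\qquad \rho=\sqrt{\frac{\log p}{\min_{j,t}n_{jt}}}.
\]
As in the proofs of \citep{balde}, the observed entries are those of $\bx_i$; we return to measurement error in the Discussion.

The sample estimates $\widetilde\Sigma$ and $\widetilde C$ have entries
\[
\widetilde\sigma_{jt}=\frac1{n_{jt}}\sum_{i\in S_{jt}}x_{ij}x_{it},\qquad
\widetilde c_j=\frac1{n_j}\sum_{i\in S_j}x_{ij}y_i .
\]
With $\psi_H(z)=\max\{-H,\min\{z,H\}\}$, the entries $\breve\sigma_{jt}=\breve\sigma_{tj}$ and $\breve c_j$ of the Huber estimates $\breve\Sigma$ and $\breve C$ are any roots of
\[
\sum_{i\in S_{jt}}\psi_{H_{jt}}(x_{ij}x_{it}-\breve\sigma_{jt})=0,\qquad
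\sum_{i\in S_j}\psi_{H_j}(x_{ij}y_i-\breve c_j)=0 .
\]

Let $(\bar\Sigma,\bar C)$ be either pair. Split $\bar\Sigma=\sum_k\bar\Sigma_{I_k}+\bar\Sigma_C$ into its $K$ intra-modality blocks and its cross-modality part. For weights $\alpha_k,\alpha_C\in[0,1]$, set
\begin{equation}\label{shrink}
\hS=\sum_{k=1}^K\alpha_k\bar\Sigma_{I_k}+\alpha_C\bar\Sigma_C+\gamma\sum_{k=1}^K(1-\alpha_k)\,\mathbb I_p .
\end{equation}
Here $\gamma$ is the average of the numbers $\Tr(\bar\Sigma_{I_k})/p$ with weights proportional to $(1-\alpha_k)^2$, and the last term is zero if all $\alpha_k=1$. We use only $|\gamma|\le\max\{1,\|\bar\Sigma\|_{\max}\}$, which also covers the choice $\gamma=1$ in the appendix of \citep{balde}. We assume throughout that
\begin{equation}\label{weights}
1-\alpha_k=O(\rho)\quad(1\le k\le K),\qquad 1-\alpha_C=O(\rho).
\end{equation}
The conditions on the weights in \citep{balde} imply \eqref{weights}, because $n_j\ge n_{jt}$.

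For $\lambda>0$, the estimator minimizes
\[
F(\bbeta)=\tfrac12\bbeta\T\hS\bbeta-\bar C\T\bbeta+\lambda\|\bbeta\|_1 .
\]
It is denoted by $\widetilde\bbeta$ for the sample estimates and by $\breve\bbeta$ for the Huber estimates.

In \citep{balde} the weights are tuned to make $\hS$ positive semi-definite, and solutions are identified with KKT points. If $\hS$ has a negative eigenvalue, then $F$ is unbounded below and no global minimizer exists. To cover both cases, we say that \emph{the estimator has a property} if
\begin{center}
$F$ has a local minimizer with that property, and every global minimizer of $F$ has it.
\end{center}
For positive semi-definite $\hS$, the function $F$ is convex, so this says that global minimizers exist and all have the property. In every case it provides a KKT point with the property.

\subsection{Theoretical Study}
The theorems and conditions are numbered as in \citep{balde}. The constants $L,m,Q_1,Q_2,\eta$ are fixed and positive, while $p$, $\Sigma$ and $\bz$ may vary with $n$.

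\subsubsection{Sub-Gaussian Case}
\noindent(\textbf{A1}). Each $X\in\{x_1,\ldots,x_p,y\}$ satisfies $\E e^{uX}\le e^{L^2u^2/2}$ for all $u\in\mathbb R$.

\smallskip
\noindent(\textbf{A2}). $\bu\T\Sigma\bu\ge m\|\bu\|_2^2$ whenever $\|\bu_{J^c}\|_1\le7\|\bu_J\|_1$.

\begin{theorem}\label{t1}
Assume \textup{(\textbf{A1})}.

\noindent\textbf{Convergence rates of $\widetilde\Sigma$ and $\widetilde C$.} If $\min_{j,t}n_{jt}\ge\log p$, then for all $j,t$,
\[
P\Big(|\widetilde\sigma_{jt}-\sigma_{jt}|\ge16L^2\sqrt{\tfrac{\log p}{n_{jt}}}\Big)\le\frac2{p^3},\qquad
P\Big(|\widetilde c_j-c_j|\ge16L^2\sqrt{\tfrac{\log p}{n_j}}\Big)\le\frac2{p^3},
\]
and
\[
P\big(\|\widetilde\Sigma-\Sigma\|_{\max}\ge16L^2\rho\big)\le\frac2p,\qquad
P\Big(\|\widetilde C-C\|_{\max}\ge16L^2\sqrt{\tfrac{\log p}{\min_jn_j}}\Big)\le\frac2{p^2}.
\]
\textbf{Convergence rate of $\widetilde\bbeta$.} Assume also \textup{(\textbf{A2})} and $s\rho\to0$, and let $\lambda=2\|\widetilde C-\hS\bz\|_{\max}$. With probability tending to one,
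\begin{equation}\label{rate}
\|\widetilde\bbeta-\bz\|_2\le\frac{7\sqrt s\,\lambda}{4m},
\qquad\text{where}\quad \lambda=O_p\big((1+\|\bz\|_1)\rho\big).
\end{equation}
\end{theorem}

\begin{remark}
The constants $\nu_1=8\sqrt6(1+4L^2)$ and $\nu_3=16(1+4L^2/\min\{\Var(y),1\})$ of \citep{balde} both exceed $16L^2$, so the deviation bounds stated there follow.

The rate is written in \citep{balde} as $O_p(\|\bz\|_1\sqrt s\,\rho)$. This is \eqref{rate} when $\|\bz\|_1$ is bounded away from zero, which the proof there uses tacitly, as it does $m>0$. The term $1$ cannot be dropped in general. Take complete data with independent standard Gaussian predictors and errors, $p=n$, all weights equal to one, and $\bz=\be_1/n$. Then $n\lambda=2\|\sum_i\bx_i\varepsilon_i\|_{\max}\to\infty$ in probability, so $\|\widetilde C\|_{\max}\le\lambda/2+O_p(1/n)<\lambda$ with probability tending to one. On this event $\widetilde\bbeta=\boldsymbol0$, and the error equals $\|\bz\|_1$.
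\end{remark}

\subsubsection{Heavy-tailed Case}
\noindent(\textbf{A3}). $\E x_j^4\le Q_1^2/48$ for all $j$, and $\E y^4\le Q_2^2$.

\smallskip
Under this condition we always use the Huber thresholds of \citep{balde},
\[
H_{jt}=\frac{Q_1}{12}\sqrt{\frac{n_{jt}}{\log p}},\qquad H_j=(Q_1+Q_2)\sqrt{\frac{n_j}{\log p}} .
\]

\begin{theorem}\label{t2}
Assume \textup{(\textbf{A3})}.

\noindent\textbf{Convergence rates of $\breve\Sigma$ and $\breve C$.} If $\min_{j,t}n_{jt}\ge24\log p$, the four deviation bounds of Theorem \ref{t1} hold for the Huber estimates, with $16L^2$ replaced by $Q_1$ for $\breve\Sigma$ and by $8(Q_1+Q_2)$ for $\breve C$.

\noindent\textbf{Convergence rate of $\breve\bbeta$.} Assume also \textup{(\textbf{A2})} and $s\rho\to0$, and let $\lambda=2\|\breve C-\hS\bz\|_{\max}$. Then \eqref{rate} holds for $\breve\bbeta$ with probability tending to one.
\end{theorem}

\subsubsection{Model Selection Consistency}
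\noindent(\textbf{A4}). $\Sigma_{JJ}$ is invertible and $\|\Sigma_{J^cJ}\Sigma_{JJ}^{-1}\|_\infty\le1-\eta$, with $\eta\in(0,1)$.

\begin{theorem}\label{t3}
Assume \textup{(\textbf{A4})}, put $V=\|\Sigma_{JJ}^{-1}\|_\infty$, and suppose that
\begin{equation}\label{limits}
\frac{(1+\|\bz\|_1)\rho}{\lambda}\longrightarrow0,\qquad \frac{\lambda V}{\beta^0_{\min}}\longrightarrow0 .
\end{equation}
\textbf{Sub-Gaussian Case.} Under \textup{(\textbf{A1})}, $P\big(\sign(\widetilde\bbeta)=\sign(\bz)\big)\to1$.

\noindent\textbf{Heavy-Tailed Case.} Under \textup{(\textbf{A3})}, $P\big(\sign(\breve\bbeta)=\sign(\bz)\big)\to1$.
\end{theorem}

\begin{remark}
Theorem 3 of \citep{balde} assumes \eqref{limits} with $s\beta^0_{\max}$ in place of $\|\bz\|_1$, together with $sV\rho\to0$ and $p\to\infty$. It concludes that some solution has the correct signs. Since $\|\bz\|_1\le s\beta^0_{\max}$, Theorem \ref{t3} contains that statement. The condition $sV\rho\to0$ is redundant, as one sees by multiplying the two ratios in \eqref{limits}.
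\end{remark}

\section{Discussion}
All conclusions about the regression coefficients come from inequality \eqref{key} in the Appendix, which compares a minimizer $\bb$ over an $l_1$ ball with any other point $\ba$ of that ball. Taking $\ba=\bz$ shows that $\bb$ is interior. Taking $\ba$ to be the population projection of $\bb$ onto the active predictors excludes false positives. Moving one coordinate of $\bb$ then gives the signs. The ball is only a device of the proof and is not part of the estimator.

The saving comes from the second substitution. The projection does not increase the population risk, and it lowers the penalty by at least $\eta\lambda\|\bb_{J^c}\|_1$. It moves $\bb$ by at most $2\|\bb_{J^c}\|_1$ in $l_1$ norm, so a gradient error of size $\tau$ costs at most $2\tau\|\bb_{J^c}\|_1$. Hence $\bb_{J^c}=\boldsymbol0$ as soon as $2\tau<\eta\lambda$. This comparison replaces the bound on $\hS_{JJ}^{-1}$, the bound on $\hS_{J^cJ}\hS_{JJ}^{-1}$ and the check of the inactive KKT conditions, which are Steps 1, 4 and 5 in \citep{balde}. Relative to the witness proofs \citep{ravikumar,lin,loh17}, it removes the support-restricted problem, the dual vector and the strict feasibility argument. No fixed-point theorem is used, and $\hS_{JJ}$ is never shown to be invertible.

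Apart from the projection, credited in the Introduction, we use several known devices. The first-order comparison behind Lemma \ref{l2} is a form of the two point inequality in van de Geer \citep{vdg}. Absorbing an entrywise matrix error through an $l_1$ bound appears in Rosenbaum and Tsybakov \citep{rosenbaum}, and Loh and Wainwright \citep{loh12} restrict an indefinite objective to an $l_1$ ball. For the $l_2$ rate we use the cone argument of Bickel et al.\ \citep{bickel}; there the only saving is that (\textbf{A2}) need not be transferred to $\hS$. Lemma \ref{l1} is a standard Chernoff bound, and its Huber case follows the method of Catoni \citep{catoni} and Fan et al.\ \citep{fan}.

Finally, the data enter the results on the coefficients only through the bounds \eqref{initial}. These bounds survive the scaling of the estimated variances to one that is mentioned in \citep{balde}. Indeed, when $\rho\to0$, resetting the diagonal or dividing by the estimated standard deviations changes all entries by $O_p(\rho)$. With the diagonal reset, additive measurement errors are also allowed if they are centered, mutually uncorrelated and independent of $(\bx,y)$, and if the noisy predictors satisfy (\textbf{A1}) or (\textbf{A3}). Such errors leave the means of all the remaining products unchanged, so Lemma \ref{l1} still applies to them.

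\section{Conclusion}
The model selection consistency and convergence rates of AdapDISCOM follow from an entrywise deviation bound and one comparison inequality. The design conditions are used only for the population covariance, where they are assumed.

\section{Appendix}
\subsection{Proof}
We prove one probabilistic lemma and one deterministic lemma, and then the theorems.

Each entry $\bar\mu$ of $\bar\Sigma$ or $\bar C$ estimates the mean $\mu$ of a product $U=XX'$, where $X,X'\in\{x_1,\ldots,x_p,y\}$, from $N$ independent copies $U_i$. Put $r=\sqrt{(\log p)/N}$. Let $D=16L^2$ for the sample estimates, $D=Q_1$ for $\breve\sigma_{jt}$, and $D=8(Q_1+Q_2)$ for $\breve c_j$.

\begin{lemma}\label{l1}
Let $M\ge1$. For the sample estimates assume \textup{(\textbf{A1})} and $r\le1$. For the Huber estimates assume \textup{(\textbf{A3})} and $Mr^2\le1/24$. Then
\[
P(|\bar\mu-\mu|\ge MDr)\le2p^{-3M}.
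\]
\end{lemma}

\begin{proof}
In each case we give a function $W$ with $\E e^{W(U)}\le e^{-3Mr^2}$ such that $\bar\mu\ge\mu+MDr$ implies $\sum_iW(U_i)\ge0$. By Markov's inequality the latter event has probability at most $e^{-3Mr^2N}=p^{-3M}$. Replacing $U$ by $-U$ gives the other tail.

\textbf{Sub-Gaussian Case.} For an independent standard Gaussian $g$,
\[
\E e^{X^2/(4L^2)}=\E e^{gX/(\sqrt2L)}\le\E e^{g^2/4}=\sqrt2 .
\]
Let $Z=U/(4L^2)$. Since $|U|\le(X^2+X'^2)/2$, convexity gives $\E e^{|Z|}\le\sqrt2$. The exponential series gives $e^{rZ}\le1+rZ+r^2(e^{|Z|}-1)$, so $\E e^{rZ}\le e^{r\E Z+r^2}$. Thus $W=r(Z-\E Z-4Mr)$ has both properties.

\textbf{Heavy-Tailed Case.} Let $(\kappa,q)=(12,3)$ for $\breve\sigma_{jt}$ and $(\kappa,q)=(8,1)$ for $\breve c_j$. The threshold is $H=D/(\kappa r)$, and (\textbf{A3}) gives $\Var(U)\le(\E X^4\,\E X'^4)^{1/2}\le qr^2H^2$. Put $Z=(U-\mu-MDr)/H$ and $W=\psi_1(Z)$. If $\bar\mu\ge\mu+MDr$, monotonicity gives $\sum_iW(U_i)\ge H^{-1}\sum_i\psi_H(U_i-\bar\mu)=0$.

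We have $e^{\psi_1(z)}\le1+z+z^2$ for all $z$. This follows from the exponential series for $|z|\le1$, and the right side exceeds $3$ for $z>1$ and exceeds $1$ for $z<-1$. Since $\E Z=-M\kappa r^2$,
\[
\E e^W\le1-M\kappa r^2+qr^2+M^2\kappa^2r^4
\le1-Mr^2\Big(\kappa-q-\frac{\kappa^2}{24}\Big)\le1-3Mr^2\le e^{-3Mr^2}. \qedhere
\]
\end{proof}

Suppose that $\rho\to0$. Then Lemma \ref{l1} eventually applies for each fixed $M$, and a union bound over the entries gives
\begin{equation}\label{initial}
\|\bar\Sigma-\Sigma\|_{\max}=O_p(\rho),\qquad\|\bar C-C\|_{\max}=O_p(\rho).
\end{equation}
In particular $\|\bar\Sigma\|_{\max}=O_p(1)$, so $\|\hS-\bar\Sigma\|_{\max}=O_p(\rho)$ by \eqref{shrink} and \eqref{weights}. Define
\[
\Delta=\|\hS-\Sigma\|_{\max},\qquad \xi=\|\bar C-\hS\bz\|_{\max}.
\]
Since $C=\Sigma\bz$, we have $\xi\le\|\bar C-C\|_{\max}+\Delta\|\bz\|_1$. Therefore, for both types of estimates,
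\begin{equation}\label{errors}
\Delta=O_p(\rho),\qquad \xi=O_p\big((1+\|\bz\|_1)\rho\big).
\end{equation}

\begin{lemma}\label{l2}
Let $R>0$, $B=\{\ba:\|\ba-\bz\|_1\le R\}$ and $\tau=\xi+\Delta R$. Let $\bb$ minimize $F$ over the compact set $B$, and put $\bd=\bb-\bz$. Then
\begin{equation}\label{key}
\bd\T\Sigma(\bb-\ba)\le\lambda\big(\|\ba\|_1-\|\bb\|_1\big)+\tau\|\ba-\bb\|_1
\qquad\text{for all }\ba\in B.
\end{equation}
If all minimizers over $B$ are interior points of $B$, then the estimator has every property that they share.
\end{lemma}

\begin{proof}
For $0<h\le1$, minimality of $\bb$ and convexity of the norm give
\[
0\le\frac{F(\bb+h(\ba-\bb))-F(\bb)}h\le(\hS\bb-\bar C)\T(\ba-\bb)+\lambda\big(\|\ba\|_1-\|\bb\|_1\big)+O(h).
\]
The vector $\hS\bb-\bar C$ differs from $\Sigma\bd$ by $(\hS\bz-\bar C)+(\hS-\Sigma)\bd$, whose max norm is at most $\tau$. Letting $h\to0$ proves \eqref{key}.

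An interior minimizer $\bb$ is a local minimizer of $F$. If a global minimizer $\bb'$ exists, then $\hS$ is positive semi-definite, so $F\le F(\bb)$ on the segment from $\bb$ to $\bb'$. This segment cannot meet the boundary of $B$, which contains no minimizer. Hence $\bb'\in B$, and $\bb'$ is a minimizer over $B$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorems \ref{t1} and \ref{t2}}]
The deviation bounds follow from Lemma \ref{l1} with $M=1$ and a union bound. The order of $\lambda=2\xi$ is given by \eqref{errors}.

Take $R=16s\lambda/m$. Since $s\rho\to0$, we have $64s\Delta\le m$ with probability tending to one, and then $\tau\le3\lambda/4$. For any minimizer $\bb$ over $B$, inequality \eqref{key} with $\ba=\bz$ gives
\[
0\le\bd\T\Sigma\bd\le\lambda\big(\|\bd_J\|_1-\|\bd_{J^c}\|_1\big)+\frac{3\lambda}4\|\bd\|_1
=\frac\lambda4\big(7\|\bd_J\|_1-\|\bd_{J^c}\|_1\big).
\]
So (\textbf{A2}) applies to $\bd$ and yields $m\|\bd\|_2^2\le\frac74\lambda\sqrt s\,\|\bd\|_2$, which is the bound in \eqref{rate}. Moreover, $\|\bd\|_1\le8\sqrt s\,\|\bd\|_2\le14s\lambda/m<R$. Thus $\bb$ is interior, and Lemma \ref{l2} gives the bound for the estimator.
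\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t3}}]
For $j\in J$ we have $V\ge(\Sigma_{JJ}^{-1})_{jj}\ge1/\sigma_{jj}=1$. The product of the two ratios in \eqref{limits} is therefore at least $\rho$, so $\rho\to0$ and \eqref{errors} applies. Take $R=4\|\bz\|_1$. By \eqref{limits} and \eqref{errors}, with probability tending to one,
\[
2\tau<\eta\lambda\qquad\text{and}\qquad(\lambda+\tau)V<\beta^0_{\min}.
\]
Assume these two inequalities, and let $\bb$ be any minimizer of $F$ over $B$.

\textbf{Step 1}: $\bb$ is interior. Take $\ba=\bz$ in \eqref{key} and use $\|\bb\|_1\ge\|\bd\|_1-\|\bz\|_1$. This gives
\[
0\le\bd\T\Sigma\bd\le2\lambda\|\bz\|_1-(\lambda-\tau)\|\bd\|_1 .
\]
Since $\tau<\lambda/2$, we obtain $\|\bd\|_1<R$.

\textbf{Step 2}: $\bb_{J^c}=\boldsymbol0$. Put $\bv=\Sigma_{JJ}^{-1}\Sigma_{JJ^c}\bb_{J^c}$, and define $\ba$ by $\ba_J=\bb_J+\bv$ and $\ba_{J^c}=\boldsymbol0$. By (\textbf{A4}) and \eqref{norms}, $\|\bv\|_1\le(1-\eta)\|\bb_{J^c}\|_1$. As $\bb_{J^c}=\bd_{J^c}$, it follows that
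\[
\|\ba-\bz\|_1\le\|\bd\|_1,\qquad
\|\ba\|_1\le\|\bb\|_1-\eta\|\bb_{J^c}\|_1,\qquad
\|\ba-\bb\|_1\le2\|\bb_{J^c}\|_1 .
\]
In particular $\ba\in B$. By the choice of $\bv$, the vector $\Sigma(\bb-\ba)$ vanishes on $J$, while $\ba-\bz$ vanishes off $J$. So \eqref{key} gives
\[
0\le(\bb-\ba)\T\Sigma(\bb-\ba)=\bd\T\Sigma(\bb-\ba)\le(2\tau-\eta\lambda)\|\bb_{J^c}\|_1,
\]
which forces $\bb_{J^c}=\boldsymbol0$.

\textbf{Step 3}: the signs agree on $J$. By Step 1 we may take $\ba=\bb\pm h\be_j$ in \eqref{key} for small $h>0$. This gives $\|\Sigma\bd\|_{\max}\le\lambda+\tau$. By Step 2, $(\Sigma\bd)_J=\Sigma_{JJ}\bd_J$, and hence
\[
\|\bd_J\|_{\max}\le(\lambda+\tau)V<\beta^0_{\min}.
\]

Every minimizer over $B$ is thus interior and satisfies $\sign(\bb)=\sign(\bz)$. By Lemma \ref{l2} the estimator has the correct signs, in both the sub-Gaussian and the heavy-tailed case.
\end{proof}

\end{document}
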